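# Rectifiability decides when nearest neighbor search can skip the levels of a cover tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact $k$-nearest neighbor search for points that are accessible only through their distances. Cover trees and related structures move through the scales of a dataset one level at a time. They need time of order $n\log n$ for the construction and $\log n$ for a query.

We remove both logarithms on all uniformly rectifiable spaces. This class includes every unknown metric that is bi-Lipschitz equivalent to a compact Riemannian manifold. For $n$ random points, a cover tree with shortcuts is built in expected time $O(n)$ and answers a random query in expected time $O(k)$.

We then identify the exact geometric condition behind such shortcuts. An Ahlfors regular space is rectifiable if and only if, for every bi-Lipschitz equivalent metric, a number of distance evaluations independent of $n$ finds a nearest neighbor with probability arbitrarily close to one.

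## 1. Introduction: the logarithmic factor and past work

Elkin and Kurlin [EK22] showed that the original analysis of cover trees [BKL06] miscounted the levels visited by a search. Their corrected analysis [EK23] bounds this number by $O(\log n)$ when the expansion constant is bounded. This paper asks when a search has to pass through these levels at all.

**Problem 1.1** (neighbor search in linear time). A reference set $R$ of $n$ points and a query set $Q$ lie in a metric space $(X,d)$. Points are given by labels, and an oracle returns distances. For which spaces can one find the exact $k$ nearest neighbors in $R$ of all points of $Q$ in time $O(n+k|Q|)$, including all preprocessing? ∎

**Hierarchies of nets and samples.** Metric skip lists [KR02], navigating nets [KL04], net-trees [HM06] and compressed cover trees [EK23] assume a bound on the expansion or doubling constant. Their time bounds contain a logarithmic factor, as does the recent parallel construction [DGGS26].

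**Grids.** If Euclidean coordinates are given, rounding them to a grid solves Problem 1.1 for uniformly distributed points and fixed $k$ [BWY80]. A distance oracle provides no such coordinates.

**Pivots.** The methods AESA [V86] and LAESA [MOV94] use stored distances to discard candidates. In experiments they make a constant average number of distance evaluations per query. The closest theorem to ours is due to Faragó, Linder and Lugosi [FLL93]. They proved such a bound when one finite set of pivots determines all distances up to a constant factor. Their search still scans all $n$ points, and their hypothesis can fail even on an interval, see Example 3.1.

**Regular spaces.** Let $\bar B(x,t)$ be the closed ball with center $x$ and radius $t$. The following standard condition is a uniform version of bounded expansion.

**Definition 1.2** (regular space). A *regular space* of dimension $s>0$ is a compact metric space $(X,d)$ with a Borel probability measure $\mu$ and a constant $A\ge1$ such that
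$$A^{-1}t^s\le\mu(\bar B(x,t))\le At^s\qquad(x\in X,\ 0<t\le1).$$
We scale $d$ so that $X$ has diameter at most $1$. *Random points* are independent and distributed by $\mu$. ∎

**Definition 1.3** (rectifiability). Let $s$ be an integer and $L\ge1$. An *$L$-patch* is the image of a compact set $F\subset\mathbb R^s$ under a map $g:F\to X$ with
$$|u-u'|/L\le d(g(u),g(u'))\le L|u-u'|.$$
A regular space is *rectifiable* if $s$ is an integer and countably many patches cover $X$ up to a null set. It is *uniformly rectifiable* if $s$ is an integer and, for some $L$ and $\theta>0$, every ball of radius $t\le1$ contains an $L$-patch of measure at least $\theta t^s$. ∎

Cubes, compact Riemannian manifolds and finite metric graphs are uniformly rectifiable, for any density bounded away from $0$ and $\infty$. Both properties survive when $d$ is replaced by a *bi-Lipschitz equivalent* metric $d'$, meaning that $d'/d$ is bounded away from $0$ and $\infty$. Such a metric need not be smooth or geodesic.

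**New results.** We use a real RAM with unit-cost distance evaluations, rounding to $O(\log n)$-bit integers, and perfect hashing [FKS84]. The algorithm receives $s$ and two integer parameters, which must be large enough in terms of $s,A,L$. Its answers are always exact. In the upper bounds, hidden constants depend only on $s,A,L,\theta$ and these parameters.

**Theorem 1.4** (linear time). *Let $X$ be uniformly rectifiable and $1\le k<n$.*

*(a) If $R$ consists of $n$ random points, a structure of size $O(n)$ can be built in expected time $O(n)$. It finds $k$ nearest neighbors of a random query in expected time $O(k)$. It also finds $k$ nearest neighbors of every $p\in R$ within $R\setminus\{p\}$ in total expected time $O(kn)$.*

*(b) The bounds $O(n)$ and $O(kn)$ also hold for every fixed net $R$. Here a net has points more than $\varepsilon$ apart, for some $\varepsilon>0$, and comes within $b\varepsilon$ of each point of $X$. The constants then depend also on $b$.*

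| Method | Setting | Construction | Query, $k=1$ |
|---|---|---|---|
| Compressed cover tree [EK23] | bounded expansion, worst case | $O(n\log n)$ | $O(\log n)$ |
| Grid [BWY80] | coordinates given, random points | $O(n)$ | $O(1)$ |
| Fixed pivots [FLL93] | finitely many pivots suffice, random points | $O(n)$ | $O(1)$ distances, $O(n)$ time |
| Theorem 1.4 | uniformly rectifiable, random points | $O(n)$ | $O(1)$ |

*Table 1. Exact search. Bounds for random points hold in expectation.*

The converse holds in a much more generous model.

**Definition 1.5** (constant search cost). A *strategy* knows $X,d,\mu$ and $R$, but not the query $q$. It names points $p\in X$ one at a time, learns $d(q,p)$, and finally outputs a point of $R$. Its choices are Borel functions of $R$, random bits and earlier answers.

The metric has *constant search cost* if for every $\delta>0$ there is $T$ with the following property. For every $n$, some strategy with at most $T$ evaluations finds a nearest neighbor of a random query among $n$ random points with probability at least $1-\delta$. ∎

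**Theorem 1.6** (characterization). *A regular space is rectifiable if and only if every bi-Lipschitz equivalent metric has constant search cost. More precisely:*

*(a) If $X$ is rectifiable, then for every such metric and every $\delta>0$ there is $T$ such that, for all $n$, the search of Theorem 1.4 with $k=1$ ends within time $T$ with probability at least $1-\delta$.*

*(b) Otherwise there are such a metric and $\delta_0>0$ for which, for every fixed $T$, all strategies with $T$ evaluations fail with probability at least $\delta_0-o(1)$ as $n\to\infty$. For this metric, every exact algorithm for all nearest neighbors of $n$ random points makes $\omega(n)$ evaluations in expectation.*

Part (b) applies to every regular space of non-integer dimension.

**Origins of the methods.** Section 2 uses the standard neighbor lists of [KL04, HM06]. Section 4 adapts ideas from quantitative rectifiability: large Lipschitz images give large well-behaved pieces [J88], and packing bounds improve themselves [DS93]. A topological argument for large images of rectifiable sets appears in Bate's work [B20].

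Section 6 is inspired by the perturbations in [B20]. It uses Kaufman's energy method [K68] and the cited results collected in Theorem 6.1. The new ingredients are the shortcut structure, its packing bound and the construction of the hard metrics.

## 2. Cover trees with buckets and anchors

Put $t_j=2^{-j}$, so that deeper levels have larger indices. Comparing measures of disjoint balls gives the *packing bound*: for $t\le1$, a ball of radius $\lambda t$ contains at most $A^2(2\lambda+1)^s$ points that are pairwise more than $t$ apart.

**Definition 2.1** (cover tree of depth $J$). A cover tree on $R$ consists of sets $C_0\subseteq\dots\subseteq C_J\subseteq R$ with $|C_0|=1$. Its *nodes* at level $j$ are the pairs $(z,j)$ with $z\in C_j$. They satisfy three conditions.

- *Separation:* the points of $C_j$ are more than $t_j$ apart.
- *Covering:* each node $(z,j)$ with $j\ge1$ has a parent $(z',j-1)$ with $d(z,z')\le t_{j-1}$.
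- *Buckets:* each $p\in R$ is stored below one node $(z,J)$ with $d(p,z)\le t_J$.

A node $(z,j)$ stores its parent, its children and its *relatives*, which are the nodes $(z',j)$ with $d(z,z')\le8t_j$. ∎

Everything below $(z,j)$ lies within $2t_j$ of $z$. By the packing bound, each node has $O(1)$ children and relatives, and there are $O(2^{sJ})$ nodes. We list $R$ in depth-first order, so the points below any node form an interval.

**Definition 2.2** (anchor). A node $(z,j)$ is an *anchor* of $q\in X$ if $d(q,z)\le3t_j$. ∎

**Lemma 2.3.** *(a) The root is an anchor, and the parent of an anchor is an anchor.*

*(b) If $p\in R$ and $d(q,p)\le t_j$, then the ancestor of $p$ at level $j$ is an anchor.*

*(c) Let $w$ be an anchor at level $j$. All anchors at level $j$ are relatives of $w$. Every node $(y,j+1)$ with $d(q,y)\le8t_{j+1}$ is a child of a relative of $w$.*

*Proof.* Apply the triangle inequality. For (a), $3t_j+t_{j-1}\le3t_{j-1}$. For (b), $t_j+2t_j=3t_j$. For (c), $3t_j+3t_j\le8t_j$ and $3t_j+8t_{j+1}+t_j=8t_j$. □

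## 3. Stations and a search that skips levels

We will use distances to a few landmarks as coordinates. The next example shows why the landmarks must depend on the location.

**Example 3.1** (no fixed landmarks suffice). Let $W_l=[2^{-l},2^{-l}+4^{-l}]$ for $l\ge2$. Let $f(x)$ be the length of $[0,x]\setminus\bigcup_lW_l$, so that $f(x)\ge2x/3$. On $[0,1]$ define
$$d(x,y)=\max\{|f(x)-f(y)|,\ |x-y|/2\}.$$
This metric is within a factor $2$ of the usual one. For fixed $p$ and all large $l$, we have $d(p,x)=|f(p)-f(x)|$ for $x\in W_l$, and this value is constant on $W_l$. So any finite set of landmarks gives identical coordinates to a whole interval. ∎

Fix integer parameters $a,M\ge1$.

**Definition 3.2** (landmarks and cells). Let $v=(z,j)$ be a node. Its *domain* $D_v$ consists of its relatives and all nodes below them. Its *landmarks* $P_v$ are the points of the nodes of $D_v$ at level $\min\{j+a,J\}$. Put
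$$\Phi_v(x)=(d(x,p))_{p\in P_v},\qquad\sigma_i(x)=\lfloor\Phi_v(x)/t_i\rfloor\quad(j\le i\le J).$$

A *cell* at level $i$ is a vector $\sigma\in\mathbb Z^{P_v}$. For $i>j$, its parent is the cell $\lfloor\sigma/2\rfloor$ at level $i-1$. Its *list* consists of all $(y,i)\in D_v$ with $\|\sigma_i(y)-\sigma\|_\infty\le3$. The cell is *light* if $i=j$ or its list has at most $M$ nodes. ∎

The map $\Phi_v$ is $1$-Lipschitz for the maximum norm, and $|P_v|=O(1)$. All nodes of $D_v$ lie within $10t_j$ of $z$. Conversely, $D_v$ contains all nodes at levels $\ge j$ within $6t_j$ of $z$.

**Definition 3.3** (stations). A node $v=(z,j)$ *serves* $w=(y,i)$ if $i\ge j$, $d(y,z)\le2t_j$, and every cell of $v$ whose list contains $w$ is light. In particular, every node serves itself.

Process the levels in the order $0,\dots,J$. A node becomes a *station* if no station at a smaller level serves it. Each node stores a pointer to one station that serves it.

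For a station $v=(z,j)$ write $z_v=z$ and $t_v=t_j$. Let $N(q)$ be the number of stations $v$ with $d(q,z_v)\le5t_v$. ∎

Each station keeps a hash table of its cells with non-empty lists. Each stored cell points to its deepest light ancestor, which may be the cell itself.

**Lemma 3.4** (size of the tables). *Given a cover tree, all stations, tables and pointers take space and expected construction time $O\big(2^{sJ}\sum_vt_v^s\big)$, where the sum is over stations.*

*Proof.* We first check that the parent of a stored cell is stored. Let $(y,i)$ be in the list of $\sigma$, and let $(y',i-1)$ be its parent. In the maximum norm, $\sigma_{i-1}(y')$ is within $1$ of $\sigma_{i-1}(y)=\lfloor\sigma_i(y)/2\rfloor$. The latter is within $2$ of $\lfloor\sigma/2\rfloor$. So the list of $\lfloor\sigma/2\rfloor$ is non-empty.

Each node of $D_v$ belongs to $7^{|P_v|}=O(1)$ lists. Hence the table of $v$, its pointers and the nodes served by $v$ are found in expected time $O(|D_v|)$. By the packing bound and a geometric sum, $|D_v|=O((t_v/t_J)^s)$. □

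**Algorithm 3.5** Anchor$(q,h)$ finds an anchor of $q$ at level $h$.

1. Let $w$ be the root.
2. If $w$ is at level $h$, return $w$.
3. Let $v$ be the station stored at $w$. Compute $\Phi_v(q)$.
4. If the cell $\sigma_h(q)$ is not in the table of $v$, return "none".
5. Follow its pointer to the light cell $\sigma_i(q)$ with the largest $i\le h$. Let $W$ be the list of that cell.
6. If $i<h$, replace $W$ by the set of children of its nodes.
7. If $W$ contains no anchor of $q$, return "none". Otherwise let $w$ be an anchor in $W$ and go to line 2.

**Lemma 3.6** (number of iterations). *Algorithm 3.5 returns an anchor at level $h$ whenever one exists. It takes time $O(N(q))$.*

*Proof.* In line 3, let $w$ be at level $i_0<h$ and let $v=(z,j)$. Then $d(q,z)\le3t_{i_0}+2t_j\le5t_j$, so $v$ is counted by $N(q)$. Every anchor at level $j$ is within $8t_j$ of $z$. By Lemma 2.3(a), all anchors at levels $l\ge j$ therefore lie in $D_v$. Since $\Phi_v$ is $1$-Lipschitz, the list of $\sigma_l(q)$ contains every anchor at level $l$.

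Together with Lemma 2.3(a), this shows that both answers "none" are correct. It also shows that the list of $\sigma_{i_0}(q)$ contains $w$. This cell is light because $v$ serves $w$. Hence $i\ge i_0$, and the level of $w$ increases.

Suppose that $v$ is used again, for an anchor at level $i'$. Then $i<i'<h$, and the same argument shows that $\sigma_{i'}(q)$ is light. This contradicts the choice of $i$. So no station is used twice. Each iteration takes constant time. □

**Algorithm 3.7** finds $k$ nearest neighbors of $q$.

1. Run Anchor$(q,h)$ for $h=J,J-1,\dots$ until it returns a node $w$.
2. For $i=h,h-1,\dots,0$, take the ancestor of $w$ at level $i$. Evaluate the distances from $q$ to all points below the relatives of this ancestor. If at least $k$ distances are at most $t_i$, select the $k$ closest points and stop.

By Lemma 2.3(b,c), step $i$ examines all of $R\cap\bar B(q,t_i)$, so the output is exact. All points examined in this step lie in $\bar B(q,13t_i)$.

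## 4. Few stations suffice on rectifiable spaces

The estimates in this section hold for every cover tree on every finite set $R\subset X$. The key point is that a station with dense landmarks prevents all deeper stations near a set of definite volume.

**Lemma 4.1** (stations near a patch). *Let $s$ be an integer, and let $a,M$ be large enough in terms of $s,A,L$. Let $E$ be an $L$-patch of diameter at most $\rho\le1$. Then the stations with $t_v\le\rho$ and $d(z_v,E)\le5t_v$ satisfy $\sum_vt_v^s=O(\rho^s)$.*

*Proof.* We split these stations into three types. Each station receives a set $G_v$ of measure $\Omega(t_v^s)$. Within each type, the sets will have bounded overlap and lie in one ball of radius $O(\rho)$, either in $X$ or in $\mathbb R^s$. This proves the lemma.

**Type 1: $d(z_v,E)>t_v$.** Put $G_v=\bar B(z_v,t_v/2)$. These balls are disjoint at each level. Every $x\in G_v$ satisfies $t_v/2<d(x,E)\le6t_v$, so $x$ is covered at no more than four levels. All the sets lie in a ball of radius $7\rho$.

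For the other types, write $E=g(F)$ as in Definition 1.3. Embed $X$ isometrically in $\ell_\infty$. Extend $g$ coordinatewise to an $L$-Lipschitz map $\mathbb R^s\to\ell_\infty$. The formula for $\Phi_v$ makes sense on all of $\ell_\infty$.

For each remaining station choose $u_v\in F$ with $d(g(u_v),z_v)\le t_v$. Let $I_v\subset\mathbb R^s$ be the closed ball with center $u_v$ and radius $t_v/(4L)$. Then
$$\|g(u)-z_v\|\le\tfrac54t_v\ \text{ on }I_v,\qquad\|g(u)-z_v\|\le\tfrac32t_v\ \text{ on the doubled ball }2I_v.\tag{1}$$
By the packing bound, the balls $2I_v$ have bounded overlap at each level. They all lie in one ball of radius $(L+1)\rho$. Put
$$\psi(u)=\operatorname{dist}(u,F)+\operatorname{dist}(g(u),C_J),\qquad\eta=\frac1{64\sqrt s\,L^3}.$$
The function $\psi$ is $2L$-Lipschitz, and $\psi(u_v)\le t_v$. Choose $a$ so that $2^{1-a}\le\eta$.

**Type 2: $\psi(u)>\eta t_v$ for some $u\in I_v$.** Let $G_v\subset2I_v$ be the ball with center $u$ and radius $\eta t_v/(4L)$. On $G_v$ we have $\eta t_v/2<\psi\le2t_v$. So each point is covered at $O(1)$ levels, and the overlap is bounded.

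**Type 3: $\psi\le\eta t_v$ on $I_v$.** Write $t=t_v$ and $\Psi=\Phi_v\circ g$.

*Step 1: the landmark map has a large image.* For $u\in I_v$, some point of $C_J$ is within $\eta t$ of $g(u)$. Its ancestor $p$ at the landmark level is within $2\eta t$ of $g(u)$. By (1), $d(p,z_v)\le6t$, so $p\in P_v$. For $u,u'\in I_v$, the coordinate of $\Psi$ given by $p$ yields
$$\|\Psi(u)-\Psi(u')\|_\infty\ge\|g(u)-g(u')\|-4\eta t.$$
Both $u$ and $u'$ are within $\eta t$ of $F$, so $\|g(u)-g(u')\|\ge|u-u'|/L-4L\eta t$. Therefore
$$|u-u'|\le L\|\Psi(u)-\Psi(u')\|_\infty+8L^2\eta t.\tag{2}$$

Define a $\sqrt sL$-Lipschitz map $\pi:\mathbb R^{P_v}\to\mathbb R^s$ by its coordinates
$$\pi_l(\xi)=\min_{u'\in I_v}\big(u'_l+L\|\xi-\Psi(u')\|_\infty\big).$$
By (2), $u_l-8L^2\eta t\le\pi_l(\Psi(u))\le u_l$ for $u\in I_v$. Hence $|\pi\Psi(u)-u|\le t/(8L)$, which is half the radius of $I_v$.

For any $y$ in the concentric ball $\frac12I_v$, the map $u\mapsto y+u-\pi\Psi(u)$ thus sends $I_v$ to itself. It has a fixed point by Brouwer's theorem. So $\pi\Psi(I_v)\supseteq\frac12I_v$.

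*Step 2: removing crowded values.* Let $\nu$ be the image under $\pi\Phi_v$ of the restriction of $\mu$ to $\bar B(z_v,11t)$. Its mass is at most $A(11t)^s$. Using open Euclidean balls, define the open set
$$Z=\{y\in\mathbb R^s:\ \nu(B(y,r))>\lambda r^s\text{ for some }r>0\}.$$
By the Hardy–Littlewood maximal inequality, $Z$ has volume $O(t^s/\lambda)$. Fix $\lambda=\lambda(s,A,L)$ so that this is at most half the volume of $\frac12I_v$. Put
$$G_v=\{u\in I_v:\ \pi\Psi(u)\notin Z\}.$$
The map $\pi\Psi$ is $\sqrt sL^2$-Lipschitz, and the image of $G_v$ contains $\frac12I_v\setminus Z$. So $G_v$ has volume $\Omega(t^s)$.

*Step 3: sets at different levels are disjoint.* Choose $M>\lambda A(18\sqrt sL)^s$. Suppose that $u\in G_v\cap I_w$, where $w=(y,i)$ is a station of type 3 at a deeper level than $v$. By (1),
$$d(y,z_v)\le\tfrac54(t+t_i)\le2t.$$
Since $w$ became a station, $v$ does not serve it. Hence some list of $v$ contains $w$ and has more than $M$ nodes $(y',i)$.

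Each of these nodes satisfies $\|\Phi_v(y')-\Phi_v(y)\|_\infty<7t_i$. The balls $\bar B(y',t_i/2)$ in $X$ are disjoint and lie in $\bar B(z_v,11t)$. By (1), $\Phi_v$ maps them to within less than $9t_i$ of $\Psi(u)$. For $r=9\sqrt sLt_i$ we get
$$\nu(B(\pi\Psi(u),r))\ge MA^{-1}(t_i/2)^s>\lambda r^s.$$
This contradicts $u\in G_v$. So the sets of type 3 also have bounded overlap. □

**Lemma 4.2** (all stations). *If $X$ is uniformly rectifiable and $a,M$ are as in Lemma 4.1, then*
$$\sum_vt_v^s=O(1)\qquad\text{and}\qquad\int_XN(q)^2\,d\mu(q)=O(1).$$

*Proof.* We use dyadic cubes [C90, HK12]. There are constants $\kappa,c\in(0,1)$ and nested finite Borel partitions of $X$, indexed by $l\ge0$, with the following property. Each *cube* of generation $l$ has diameter at most $\kappa^l$ and contains a ball of radius $c\kappa^l$.

Assign a station $v$ to the cube containing $z_v$ in the first generation with $\kappa^l\le t_v$. Let $S(V)$ be the sum of $t_v^s$ over the stations assigned to a cube $V$ or its descendants. There are finitely many stations, so $\Gamma=\max_VS(V)/\mu(V)$ is finite.

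A cube $V$ of generation $l$ contains an $L$-patch $E$ with $\mu(E)\ge\theta'\mu(V)$, for a constant $\theta'>0$. Apply Lemma 4.1 with $\rho=\min\{1,\kappa^{l-1}\}$. The stations whose cubes meet $E$ contribute at most $C\mu(V)$ to $S(V)$, for a constant $C$.

Every other contributing cube lies in a maximal descendant of $V$ that avoids $E$. These descendants are disjoint and have total measure at most $(1-\theta')\mu(V)$. Therefore $\Gamma\le C+(1-\theta')\Gamma$. This gives $\Gamma=O(1)$ and the first claim.

Expanding the square gives
$$\int N^2\,d\mu\le2\sum_v\ \sum_{w:\ t_w\le t_v,\ d(z_v,z_w)\le10t_v}\mu(\bar B(z_w,5t_w)).\tag{3}$$
For fixed $v$, these stations $w$ are assigned within $O(1)$ cubes of the generation of $v$. So the inner sum is $O(\Gamma t_v^s)$. The second claim now follows from the first. □

## 5. Construction and search in linear time

**Lemma 5.1** (search time). *Let $X$ be any regular space. Take a cover tree on $n$ random points with $nt_J^s=\Theta(1)$, and an independent random query $q$. Let $H=J-h+1$ be the number of calls in line 1 of Algorithm 3.7. Then $\mathbb EH^2=O(1)$, and line 2 takes expected time $O(k)$.*

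*Proof.* Put $\lambda_i=nt_i^s$. These numbers start from $\lambda_J=\Theta(1)$ and grow geometrically as $i$ decreases. If $h<i$, then $R$ misses $\bar B(q,t_i)$ by Lemma 2.3(b). This has probability at most $e^{-\lambda_i/A}$, which proves the first claim.

Line 2 reaches a level $i<J$ only if $\bar B(q,t_{i+1})$ contains fewer than $k$ points of $R$. That step costs $O(1+|R\cap\bar B(q,13t_i)|)$. Condition on $q$. A given sample point lies in $\bar B(q,13t_i)$ with probability $O(t_i^s)$. Independently, the number $Y$ of other sample points in $\bar B(q,t_{i+1})$ satisfies
$$\Pr(Y<k)\le e^k\,\mathbb Ee^{-Y}\le e^{k-c\lambda_i}$$
for a constant $c>0$ and $n\ge2$. The expected cost is therefore
$$O\Big(1+\sum_i\lambda_i\min\{1,e^{k-c\lambda_i}\}\Big)=O(k).\qquad\square$$

**Lemma 5.2** (insertion from an anchor). *Given an anchor of $p$ at level $h$, one can insert $p$ into a cover tree in time $O(J-h+1)$, plus $O(1)$ per new node. Stations and the depth-first list are not updated.*

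*Proof.* Let $\mathcal N_i$ be the set of nodes at level $i$ within $8t_i$ of $p$. The set $\mathcal N_0$ consists of the root. For $1\le i\le h$, Lemma 2.3(c) gives $\mathcal N_i$ in constant time from the ancestor of the anchor at level $i-1$. For $i>h$, all nodes of $\mathcal N_i$ are children of nodes of $\mathcal N_{i-1}$.

Compute $\mathcal N_h,\dots,\mathcal N_J$. Then scan $i=J,J-1,\dots$, computing further sets as needed, until some $(z,i)$ satisfies $d(p,z)\le t_i$. This happens at the latest at the root.

Attach the chain $(p,i+1),\dots,(p,J)$ to $(z,i)$, and put $p$ in the bucket at its end. If $i=J$, use the bucket of $(z,J)$. Separation holds by the choice of $i$. The sets $\mathcal N_{i+1},\dots,\mathcal N_J$ give all new pairs of relatives. □

*Proof of Theorem 1.4(a).* Let $R_J$ consist of the first $n_J=\min\{n,\lceil2^{sJ}\rceil\}$ points. For $J=0,1,\dots$ we build a tree of depth $J$ on $R_J$, with its stations, until $n_J=n$. Throughout, $n_Jt_J^s=\Theta(1)$. The first tree is a single node. The phase from $J$ to $J+1$ has four steps.

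1. Find an anchor in the old tree for each point of $R_{J+1}$. An old point uses its bucket. A new point uses line 1 of Algorithm 3.7.
2. Give each node $(z,J)$ a child $(z,J+1)$. Find the relatives of these children by filtering the old lists. Empty all buckets.
3. Insert all points of $R_{J+1}$ by Lemma 5.2. Its procedure does not read buckets or remove nodes, so the anchors remain usable.
4. Recompute the depth-first list and all stations.

A new point $q$ is independent of the old tree. By Lemma 3.6, finding its anchor costs $O(HN(q))$. Lemmas 4.2 and 5.1 give
$$\mathbb E[HN(q)]\le\big(\mathbb EH^2\cdot\mathbb EN(q)^2\big)^{1/2}=O(1).\tag{4}$$
Steps 2 and 3 take expected time $O(2^{sJ})$, because $\mathbb EH=O(1)$ and the tree has $O(2^{sJ})$ nodes. Step 4 takes space and expected time $O(2^{sJ})$ by Lemmas 3.4 and 4.2. The sum over all phases is $O(n)$.

By (4) and Lemma 5.1, a random query takes expected time $O(k)$. For $p\in R$, run line 2 of Algorithm 3.7 from the bucket of $p$, asking for $k+1$ neighbors. Given $p$, the other points are still random. So the estimate for line 2 in Lemma 5.1 applies and gives $O(k)$. □

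*Proof of Theorem 1.4(b).* Order $R$ uniformly at random and run the same algorithm. Packing and covering give $n=\Theta(\varepsilon^{-s})$. They also give $|R\cap\bar B(p,t)|=\Theta(nt^s)$ for $p\in R$ and all radii $t$ with $\Omega(\varepsilon)\le t\le O(1)$. This range includes every radius used above.

Hence the estimate (3) holds with the uniform measure on $R$ in place of $\mu$. Given $R_J$, a new point $q$ is uniform on $R\setminus R_J$. Thus $\mathbb EN(q)^2=O(n/(n-n_J))$.

Given $q$, the set $R_J$ misses $\bar B(q,t_i)$ with probability $O(e^{-cn_Jt_i^s})$. So again $\mathbb EH^2=O(1)$. Step 1 of a phase now has expected cost
$$O\Big(n_J+(n_{J+1}-n_J)\sqrt{n/(n-n_J)}\Big)=O(n_{J+1}),$$
as one sees by treating $n_J\le n/2$ and $n_J>n/2$ separately. The other steps are unchanged.

For $p\in R$, line 2 stops at the latest when $nt_i^s$ exceeds a constant multiple of $k$, or at the root. Its costs are bounded by a geometric series with sum $O(k)$. □

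*Proof of Theorem 1.6(a).* After rescaling, a bi-Lipschitz equivalent metric again gives a rectifiable regular space. So it suffices to treat $d$. By Kirchheim's theorem [K94], almost all of $X$ is covered by countably many $2$-bi-Lipschitz images of compact subsets of $s$-dimensional normed spaces. By John's ellipsoid theorem these are $L$-patches with $L=2\sqrt s$. Fix $a,M$ for this $L$.

Given $\delta$, choose a finite union $E$ of such patches with $\mu(E)\ge1-\delta/2$. Lemma 4.1 with $\rho=1$ bounds $\int_EN\,d\mu$ independently of the tree. Apply Markov's inequality to $N(q)\mathbf 1_E(q)$, to $H$ and to the time of line 2. All three are bounded independently of $n$ with probability at least $1-\delta/2$. Lemma 3.6 completes the proof. □

## 6. Challenging metrics on non-rectifiable spaces

On a non-rectifiable space we will construct a metric in which far points reveal little about a query. They reveal fewer than $s$ real coordinates and one of finitely many labels.

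Let $\operatorname{Lip}f$ be the Lipschitz constant of $f$. Let $\operatorname{lip}f(x)$ be the limit, as $r\to0$, of the Lipschitz constant of $f$ on $\bar B(x,r)$. We need the following known results.

**Theorem 6.1** (cited). *A regular space is covered, up to a null set, by countably many Borel sets $U$ of positive measure. Each has an integer $m\ge0$ and a Lipschitz map $\varphi:X\to\mathbb R^m$ with these properties.*

*(a) There are norms $|\cdot|_x$ on $\mathbb R^m$, depending in a Borel way on $x\in U$. There is a linear map $D$ from Lipschitz functions on $X$ to almost everywhere defined Borel maps $U\to\mathbb R^m$, with $D(\xi\cdot\varphi)=\xi$ for $\xi\in\mathbb R^m$. Every Lipschitz $f$ is a uniform limit of functions $f_i$ with*
$$\operatorname{Lip}f_i\le\operatorname{Lip}f,\qquad\operatorname{lip}f_i(x)\to|Df(x)|_x\ \text{ for almost every }x\in U.$$

*(b) We have $m\le s$. If $m=s$, then countably many patches cover $U$ up to a null set.*

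The pairs $(U,\varphi)$ are the fragment-wise charts of Bate, Eriksson-Bique and Soultanis. Their existence and (a) are [BES24, Theorems 5.5, 1.2 and 1.5].

By the definition of a chart, $\mu|_U$ has $m$ Alberti representations that are independent with respect to $\varphi$. So its image under $\varphi$ is absolutely continuous [DR16, DMR17], which forces $m\le s$. The case $m=s$ is [BL17, Theorem 1.2], see also [BW25, Theorem 1.1], since $\mu$ is comparable to $s$-dimensional Hausdorff measure.

Assume from now on that $X$ is not rectifiable. Then some chart has $m<s$. Shrink its set $U$, keeping positive measure, so that $\Lambda^{-1}|\xi|\le|\xi|_x\le\Lambda|\xi|$ on $U$ for a constant $\Lambda$. By (a), $|Df|\le\Lambda\operatorname{Lip}f$ almost everywhere on $U$.

**Lemma 6.2** (coordinates that do not locate a point). *There is $\phi:X\to\mathbb R^m$, with $\operatorname{Lip}(\phi-\varphi)$ as small as desired, and there are $C,\tau>0$ such that*
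$$\mu\{x:\ d(x,\gamma(\phi(x)))\le\rho\}\le C\rho^{\tau/2}$$
*for every Borel map $\gamma:\mathbb R^m\to X$ and every $\rho>0$.*

*Proof.* For $m=0$ this follows from regularity. Otherwise choose $\alpha,\tau>0$ with $m(1+\alpha)+\tau<s$. Let $Y_j$ be a maximal set of points more than $t_j$ apart. Take independent vectors $\xi_{j,z}$ uniform in $[-1,1]^m$, and put
$$\phi(x)=\varphi(x)+\varepsilon\sum_{j\ge0}t_j^\alpha\sum_{z\in Y_j}\xi_{j,z}\max\{0,\,2t_j-d(x,z)\}.$$
At any point, $O(1)$ terms of each level are non-zero. So $\operatorname{Lip}(\phi-\varphi)=O(\varepsilon)$. Fix $\varepsilon>0$ as small as desired.

For $x\ne y$ choose $j$ with $3t_j\le d(x,y)<6t_j$, and choose $z\in Y_j$ within $t_j$ of $x$. The coefficient of $\xi_{j,z}$ in $\phi(x)-\phi(y)$ is at least $\varepsilon t_j^{1+\alpha}$. Conditioning on all other vectors gives
$$\Pr\big(\|\phi(x)-\phi(y)\|_\infty\le r\big)=O\big(r^md(x,y)^{-m(1+\alpha)}\big).$$
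By regularity, $d(x,y)^{-\beta}$ is integrable on $X\times X$ for $\beta<s$. Hence
$$\mathcal E(r)=r^{-m}\iint_{\|\phi(x)-\phi(y)\|_\infty\le r}d(x,y)^{-\tau}\,d\mu(x)\,d\mu(y)$$
has expectation bounded independently of $r$. By Fatou's lemma, we can fix $\phi$ and a sequence $r_i\to0$ along which $\mathcal E(r_i)$ is bounded.

Let $W$ be the set in the statement. By Lusin's theorem, $\gamma$ is continuous on a compact set $F$ such that $W'=W\cap\phi^{-1}(F)$ has measure at least $\mu(W)/2$. Cover $\phi(X)$ by $O(r_i^{-m})$ disjoint grid cubes $V$ of side $r_i$.

For large $i$, uniform continuity shows that two points of $W'$ mapped to the same cube are within $3\rho$ of each other. The Cauchy–Schwarz inequality gives
$$\mu(W')^2\le O(r_i^{-m})\sum_V\mu(W'\cap\phi^{-1}V)^2\le O\big((3\rho)^\tau\mathcal E(r_i)\big)=O(\rho^\tau).$$
The constant does not depend on $\gamma$. □

Fix $\phi$ so close to $\varphi$ that the matrix with rows $D\phi_l(x)$ is within $1/2$ of the identity in operator norm, almost everywhere on $U$. For a $1$-Lipschitz function $f$ we can then write $Df(x)=\sum_l\xi_l(x)D\phi_l(x)$, where $\xi(x)$ is Borel and $|\xi(x)|\le2\Lambda$. For any constant vector $\xi$,
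$$|D(f-\xi\cdot\phi)(x)|_x\le2\Lambda\,|\xi(x)-\xi|\quad\text{almost everywhere on }U.\tag{5}$$

**Lemma 6.3** (piecewise affine approximation). *There is a constant $L_*$ with the following property. For every $1$-Lipschitz $f:X\to\mathbb R$ and all $\varepsilon,\delta>0$, there is an $L_*$-Lipschitz function $\tilde f$ with $|\tilde f-f|\le\varepsilon$. Moreover, $\tilde f$ is an affine function of $\phi$ on each of finitely many Borel sets that cover $U$ except for measure $\delta$.*

*Proof.* First we find $\beta\in(0,1)$, depending on $\delta$, such that for every $\rho\le1$ the following holds. All of $X$ except for measure $\delta/3$ splits into finitely many Borel *blocks* of diameter at most $\rho$ that are at least $\beta\rho$ apart.

Take a maximal set of points $z_l$ more than $\rho/4$ apart, and a uniformly random $r\in[\rho/4,\rho/2]$. Discard every $x$ with $|d(x,z_l)-r|\le\beta\rho$ for some $l$. By the packing bound, each $x$ is discarded with probability $O(\beta)$. Assign every other point to the first ball $\bar B(z_l,r)$ containing it. A small $\beta$ and a suitable $r$ give the blocks.

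Next, partition the range of $\xi(x)$ into finitely many small sets. By (5) and inner regularity, we obtain disjoint compact sets $K_i\subset U$, covering $U$ except for measure $\delta/3$, and vectors $\xi_i$ with $|\xi_i|\le2\Lambda$ such that
$$|D(f-\xi_i\cdot\phi)(x)|_x<\beta\quad\text{almost everywhere on }K_i.$$
Decrease $\varepsilon$ so that $\varepsilon\le1$ and the sets $K_i$ are at least $\varepsilon$ apart. Put $L_1=1+2\Lambda\operatorname{Lip}\phi$.

Theorem 6.1(a) gives $L_1$-Lipschitz functions $g_i$ within $\varepsilon/2$ of $f-\xi_i\cdot\phi$, with $\operatorname{lip}g_i<\beta$ on all but an arbitrarily small part of $K_i$. So we can choose $\rho\le\varepsilon/2$ and Borel sets $K_i'\subset K_i$, losing total measure at most $\delta/3$, such that $g_i$ is $\beta$-Lipschitz on $\bar B(x,\rho)$ for every $x\in K_i'$.

Take the blocks for this $\rho$. For each block $V$ meeting $K_i'$, pick $x_{i,V}\in V\cap K_i'$ and define
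$$\tilde f=\xi_i\cdot\phi+g_i(x_{i,V})\quad\text{on }V\cap K_i'.$$
On this piece, $\tilde f$ differs from the $2L_1$-Lipschitz function $\xi_i\cdot\phi+g_i$ by at most $\beta\rho$. It differs from $f$ by at most $\varepsilon$. Its difference quotients are therefore at most

- $L_1$ within one piece,
- $2L_1+2$ between different blocks of one set $K_i'$,
- $3$ between different sets $K_i'$.

Put $L_*=2L_1+2$. Extend $\tilde f$ to an $L_*$-Lipschitz function on $X$, and truncate it to lie between $f-\varepsilon$ and $f+\varepsilon$. □

**Lemma 6.4** (a challenging metric). *There are a metric $d'$ with $d/2\le d'\le L_*d$ and a Borel set $K$ with $\mu(K)>0$ satisfying the following. For every $\rho\in(0,1]$ there are finitely many continuous functions $F_i:\mathbb R^m\times X\to\mathbb R$ such that each $q\in K$ has an index $i$ with*
$$d'(q,p)=F_i(\phi(q),p)\qquad\text{for all }p\text{ with }d(q,p)>\rho.$$

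*Proof.* For each $j\ge0$, take a finite set $Z_j$ that comes within $t_j/16$ of every point. For $z\in Z_j$, apply Lemma 6.3 to $d(z,\cdot)$ with $\varepsilon=t_j/16$, and call the result $f_{j,z}$. Choose the exceptional sets to have total measure at most $\mu(U)/2$. Let $K$ be the rest of $U$. Define
$$d'(x,y)=\sup_{j\ge0,\ z\in Z_j}\min\{t_j,\ |f_{j,z}(x)-f_{j,z}(y)|\}.$$
This is a supremum of pseudometrics, and $d'\le L_*d$.

If $t_j/2<d(x,y)\le t_j$, choose $z\in Z_j$ within $t_j/16$ of $x$. Then $|f_{j,z}(x)-f_{j,z}(y)|\ge d(x,y)-t_j/4\ge d(x,y)/2$. So $d'\ge d/2$.

If $d(q,p)>\rho$, then $d'(q,p)>\rho/2$. Only the finitely many terms with $t_j>\rho/2$ then matter. For $q\in K$, each value $f_{j,z}(q)$ is given by one of finitely many affine functions of $\phi(q)$. Every choice of these affine functions gives one function $F_i$. □

**Lemma 6.5** (few evaluations cannot approach the query). *For every $T$ and $\varepsilon>0$ there is $\rho>0$ such that the following holds. Let a strategy name $p_1,\dots,p_T$, learning the distances $d'(q,p_l)$ to a random point $q$. Then*
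$$\Pr\big(q\in K\text{ and }\min_ld(q,p_l)\le\rho\big)\le\varepsilon.$$

*Proof.* Put $\rho_0=1$. Given $\rho_{l-1}$, let $b_l$ be the number of functions $F_i$ that Lemma 6.4 gives for this radius. Choose $\rho_l\in(0,\rho_{l-1}]$ with $b_lC\rho_l^{\tau/2}\le\varepsilon/T$. These radii do not depend on the strategy.

Fix $R$ and the random bits, which are independent of $q$. For $u\in\mathbb R^m$, let $\gamma_{l,i}(u)$ be the $l$-th point named when each earlier request $p$ is answered by $F_i(u,p)$. These maps are Borel.

Suppose that $q\in K$ and that $l$ is the first index with $d(q,p_l)\le\rho_l$. All earlier points are farther than $\rho_{l-1}$ from $q$. Hence $p_l=\gamma_{l,i}(\phi(q))$ for some $i$. By Lemma 6.2, this event has probability at most $\varepsilon/T$. Sum over $l$ and take $\rho=\rho_T$. □

*Proof of Theorem 1.6(b).* Use the metric $d'$ and put $\delta_0=\mu(K)$. A nearest neighbor $p$ of $q$ for $d'$ satisfies $d(q,p)\le2L_*d(q,R)$, which tends to $0$ in probability as $n\to\infty$.

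Regard the output of a strategy as its $(T+1)$-st named point. By Lemma 6.5, the probability that $q\in K$ and the output is correct tends to $0$, uniformly over strategies. This proves the first claim.

Now run an exact all-nearest-neighbors algorithm on random points $x_1,\dots,x_n$. Let $T_i$ be the number of evaluations involving $x_i$. Given all the other points, the algorithm acts as a strategy for the query $x_i$. Stop this strategy if it requests more than $T$ evaluations involving $x_i$.

The previous argument shows that $\Pr(x_i\in K,\ T_i\le T)\to0$ uniformly in $i$. So the expected total number of evaluations is at least
$$\tfrac12\sum_i\mathbb ET_i\ge\tfrac12\,nT\,(\delta_0-o(1)).$$
Since $T$ is arbitrary, this number is $\omega(n)$. □

## 7. Conclusions and further work

The counterexamples in [EK22] drew attention to the number of levels that a cover tree search visits. Theorem 1.4 reduces the expected number to a constant on uniformly rectifiable spaces. This solves Problem 1.1 for random points in such spaces, including the construction. Theorem 1.6 shows that rectifiability is exactly the condition for constant search cost throughout a bi-Lipschitz class of regular metrics.

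Three questions remain open.

- Our tables contain the factor $7^{|P_v|}$, which is at least doubly exponential in the dimension. Can the constants be made practical?
- Theorem 1.6(b) gives no growth rate. Does every regular space of non-integer dimension have an equivalent metric that requires $\Omega(\log n)$ evaluations per query?
- On rectifiable spaces we bound the search time in probability, and on uniformly rectifiable spaces in expectation. Which condition characterizes constant expected time?
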